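\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\alg}[1]{\textsf{#1}}
\newcommand{\Sbox}{\mathcal{S}_{\mathrm{box}}}
\newcommand{\Sfree}{\mathcal{S}_{\mathrm{free}}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\bpsi}{\bar{\psi}}
\newcommand{\bphi}{\bar{\varphi}}

\title{Tight Condition-Number Bounds for Trust-Region Descent Ascent\\ and Modified SGDA under Heavy-Tailed Noise}
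\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Xu and Ji recently gave two trust-region methods for regularized nonconvex-strongly-concave min-max problems whose gradient noise has only a bounded $p$-th moment, $p\in(1,2]$. Their upper bounds grow with the condition number as $\kappa^{\frac{3p-2}{p-1}}$ and $\kappa^{\frac{2p-1}{p-1}}$, while their lower bound grows as $\kappa^{1/3}$. We use their criterion, the expected stationarity measure averaged over the iterates. For $\kappa\geq2$ and small $\eps$, we show that the best sample complexity in each of two families of methods is
\[
\Theta\Big(\kappa^{\frac{2p-1}{p-1}}L\Delta\,\sigma^{\frac{p}{p-1}}\eps^{-\frac{3p-2}{p-1}}\Big),
\]
with constants that depend only on $p$. In the first family, the primal steps have predetermined nonincreasing lengths, and a player reverses direction only after seeing a stochastic gradient that favors the reversal. This allows Polyak momentum, mini-batches, inner loops and adaptive dual step-sizes. The second family is simultaneous \alg{SGDA} with a fixed, memoryless, monotone and sublinear modification of each partial gradient, such as clipping, normalization or a median. The hard instances have one primal variable and one dual variable, the latter confined to an interval. It follows that the bound for \alg{Stoc-TRGDAmax} is tight up to its logarithm. The matching upper bound is attained for general convex regularizers by a single-loop, clipping-free method with batch size one, which answers a question left open by Zhu, Xu and Ji.
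\end{abstract}

\section{Introduction}

We study the regularized min-max problem
\begin{align}\label{eq:problem}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}\ f(x,y)-h(y)+r(x)
\end{align}
in the nonconvex-strongly-concave (NC-SC) setting. Here $f$ is $L$-smooth and $\mu$-strongly concave in $y$, the regularizers $r$ and $h$ are convex, and $\kappa=L/\mu$. The gradient of $f$ is observed through an unbiased oracle whose error has $p$-th moment at most $\sigma^p$, for some $p\in(1,2]$.

The usual response to such noise is to clip or normalize the gradients in stochastic gradient descent ascent (\alg{SGDA}). Zhu, Xu and Ji~\cite{ZXJ} extend normalization to Problem~\eqref{eq:problem} through the trust-region step
\begin{align}
x_{t+1}\in\operatorname*{arg\,min}_{\|x-x_t\|\leq\eta_x}\ \{\langle m_t,x\rangle+r(x)\},\tag{\alg{TR}}\label{eq:TR}
\end{align}
where $m_t$ estimates the primal gradient. Their nested-loop method \alg{Stoc-TRGDAmax} reaches accuracy $\eps$ from an initial gap $\Delta$ with
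\begin{align}\label{eq:Nstar}
N_\star=\frac{\kappa L\Delta}{\eps^2}\Big(\frac{\kappa\sigma}{\eps}\Big)^{\frac{p}{p-1}}
=\frac{\kappa^{\frac{2p-1}{p-1}}L\Delta\,\sigma^{\frac{p}{p-1}}}{\eps^{\frac{3p-2}{p-1}}}
\end{align}
samples, up to constants, a logarithm and lower-order terms. Their bound for the single-loop method \alg{Stoc-TRGDAM} is of order $\kappa N_\star$.

The exponent of $\eps$ in these bounds is optimal. The exponent of $\kappa$ is much less understood. In $N_\star$ it is at least $3$ and diverges as $p\downarrow1$, while in the lower bound of~\cite{ZXJ} it is $1/3$ for every $p$.

There is reason to suspect that $N_\star$ is wasteful. It is the number of outer steps times the cost of solving the inner problem afresh, so it takes almost no credit for warm starts. It also keeps $y$ close to the inner maximizer at every step, which need not be necessary. We therefore ask:
\begin{center}
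\textit{Q1: Can better tuning, a better dual update or another gradient modification beat $N_\star$?}
\end{center}
The second question is left open in the conclusion of~\cite{ZXJ}:
\begin{center}
\textit{Q2: Can a single-loop method attain $N_\star$ without mini-batches?}
\end{center}

\subsection{Contributions}
All results assume $\kappa\geq2$ and use the averaged criterion of~\cite{ZXJ}, recalled in Definition~\ref{def:err}. The rates below are for small $\eps$.
\begin{itemize}
\item \textit{Trust-region methods need $\Omega(N_\star)$ samples} (Theorem~\ref{thm:TR}). We assume that the primal radii are predetermined and nonincreasing, and that a player reverses direction only after a stochastic gradient favors the reversal. The dual update is otherwise arbitrary. Hence no tuning improves \alg{Stoc-TRGDAmax} by more than a logarithm, or \alg{Stoc-TRGDAM} by more than a factor of order $\kappa$. The dual variable lies in an interval. For plain or clipped dual gradient steps with step-size at most $1/\mu$, this constraint can be dropped.
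\item \textit{Modified \alg{SGDA} needs $\Omega(N_\star)$ samples} (Theorem~\ref{thm:mod}). Here the updates are simultaneous, the dual variable again lies in an interval, and each player applies a fixed function to its current mini-batch. The function is restricted only on batches of equal entries, where it must be odd, monotone and sublinear. This covers all constant step-sizes, clipping thresholds and batch sizes, as well as normalization and robust mean estimators.
\item \textit{Both bounds are attained} (Theorem~\ref{thm:upper}). One trust-region step in $x$ and one ordinary proximal step in $y$ per iteration give complexity $\mathcal{O}(N_\star)$, with no logarithm, in any dimension and for general convex $r$ and $h$. With momentum, batch size one suffices. This answers Q2 and improves the single-loop bound of~\cite{ZXJ} by a factor $\kappa$.
\end{itemize}
The lower bounds concern these two families. They are not lower bounds for all first-order methods.

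\subsection{Related Work}
\paragraph{Min-max optimization under heavy-tailed noise}
For unregularized problems, Liu and Luo~\cite{LiuLuo} obtained $\widetilde{\mathcal{O}}(N_\star)$ with \alg{N$^2$SGDA}, which has a normalized outer step and a clipped inner loop. Under a dual Polyak--{\L}ojasiewicz (PL) condition, Ha~\cite{HaClip} analyzed clipped alternating \alg{SGDA}, and Zhang and Gao~\cite{ZhangGao} analyzed normalized momentum. As tabulated in~\cite{ZXJ}, these two single-loop bounds are of order $(\kappa/\eps)^{\frac{3p-2}{p-1}}$ and $(\kappa/\eps)^{\frac{2p}{p-1}}$.

\paragraph{Lower bounds}
The $\kappa^{1/3}$ bound of~\cite{ZXJ} adapts the construction of Li et al.~\cite{LiTian}. For $p=2$, Zhang, Wu and Yang~\cite{ZWY} and Zhou~\cite{Zhou} have since proved $\Omega(\kappa L\Delta\sigma^2\eps^{-4})$ for all zero-respecting methods. This matches \alg{SAPD+}~\cite{SAPD} for Moreau-envelope stationarity, and is a factor $\kappa^2$ below $N_\star$. Bounds specific to deterministic gradient descent ascent appear in~\cite{LiFarnia,Mahdavinia}.

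The closest work is by Ha~\cite{HaLower}, who also uses an averaged criterion. Ha proves a tight $\kappa^4\eps^{-4}$ bound for unmodified \alg{SGDA} with a fixed step-size ratio, under bounded variance and a PL condition. That proof, like ours, pairs a long slope with a game that passes dual noise to the primal variable. It relies on linear updates and on dual objectives that need not be concave. We treat nonlinear updates, strongly concave duals and every $p\in(1,2]$.

\paragraph{Techniques that we borrow}
Fitting a slope to a step-size schedule is a standard device~\cite{Drori,HaLower}. So is skewed two-point noise, both for heavy tails~\cite{ZhangAttention} and against sign methods~\cite{Karimireddy}. The growth of a convex energy under simultaneous steps is known from bilinear games~\cite{Bailey,Wibisono}. When $r=0$ and $h$ is an indicator, our Algorithm~\ref{alg:main} has the updates of \alg{NSGDA-M}, which Gao and Liu~\cite{GaoLiu} studied under generalized smoothness; see also~\cite{Gong} for bilevel problems. Its analysis here combines the usual momentum decomposition~\cite{Cutkosky,LiuZhou} with the trust-region descent inequality and the $p$-th moment recursion used in~\cite{ZXJ}.

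\section{Preliminaries}
\paragraph{Notations}
Let $q=p/(p-1)\geq2$. Constants hidden by $\mathcal{O}$, $\Omega$ and $\Theta$ depend only on $p$. Norms are Euclidean, and $\Pi_J$ is the projection onto $J$. We write
\[
\Phi(x)=\max_y\{f(x,y)-h(y)\},\qquad \Psi=\Phi+r,
\]
and denote the maximizer by $y^\star(x)$. Along a run, $\delta_t=\|y_t-y^\star(x_t)\|$ and $\partial_t=\dist(0,\nabla\Phi(x_t)+\partial r(x_t))$.

An \emph{instance} consists of $f$, $r$, $h$, an oracle and a starting point $(x_1,y_1)\in\mathrm{dom}\,r\times\mathrm{dom}\,h$ that satisfy the following.

\begin{assum}\label{as:main}
\begin{enumerate}[label=(\alph*)]
\item The gradient of $f$ is $L$-Lipschitz, and $f(x,\cdot)$ is $\mu$-strongly concave. The functions $r$ and $h$ are proper, closed and convex, and $\Psi(x_1)-\inf\Psi\leq\Delta$.
\item A \emph{call} at $(x,y)$ draws a fresh sample and returns $(G^x,G^y)$ with mean $\nabla f(x,y)$. Both $\E\|G^x-\nabla_xf(x,y)\|^p$ and $\E\|G^y-\nabla_yf(x,y)\|^p$ are at most $\sigma^p$.
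\end{enumerate}
\end{assum}

\begin{definition}\label{def:err}
The error of a method that runs for $T$ iterations is $\Err=\frac1T\sum_{t=1}^T\E[\partial_t]$. Its cost is $\E[N]$, where $N$ is the total number of calls.
\end{definition}

The lower bounds use two small sets of instances. Both have $d_x=d_y=1$, $r=0$ and an exact dual start $y_1=y^\star(x_1)$. In $\Sbox$, the function $h$ is the indicator of a compact interval. In $\Sfree$, we have $h=0$. A quantity is \emph{predetermined} if it is a nonrandom function of $L,\mu,\Delta,\sigma,p,\eps$, the regularizers and the starting point. The horizon $T$ is always predetermined.

\section{Lower bounds under heavy-tailed noise}\label{sec:lower}
\subsection{Trust-region descent ascent}
We only need to say how a method behaves on scalar instances with $r=0$. There the step~\eqref{eq:TR} has length $\eta_x$ and points against $m_t$.

\begin{definition}\label{def:TR}
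A \emph{trust-region descent ascent method} keeps a current pair $(x,y)$. In iteration $t$ it has $x=x_t$. It makes finitely many calls at the current pair and finitely many moves of $y$ within $\mathrm{dom}\,h$, in any order, and then moves $x$ to $x_{t+1}$. Its choices may be randomized and may depend on all earlier answers, subject to two rules.
\begin{enumerate}[label=(R\arabic*)]
\item $|x_{t+1}-x_t|=\eta_t$, where $\eta_1\geq\dots\geq\eta_T>0$ are predetermined.
\item The \emph{direction} of a player is the sign of its latest nonzero move, and is $+1$ initially. A call \emph{favors} the primal direction $s$ if $sG^x<0$, and the dual direction $s$ if $sG^y>0$. A player may change its direction to $s$ only if some call since its previous nonzero move (or since the start) favors $s$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:members}
Suppose that a player keeps a buffer, initially zero, and updates it to a nonnegative combination of its old value and new stochastic gradients. Suppose that the player moves in the direction the buffer indicates, and does not reverse when the buffer is zero. The buffer can acquire a new strict sign only from a gradient of that sign, so (R2) holds.

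The definition therefore covers \alg{Stoc-TRGDAM} and \alg{Stoc-TRGDAmax} with any step-sizes, momentum weight, batch size and inner-loop length. Those methods accept any solution of~\eqref{eq:TR}; when $m_t=0$ we choose the full step in the previous direction. The dual update may also be replaced by projected clipped ascent, \alg{AdaGrad} or \alg{Adam}.
\end{remark}

\begin{theorem}\label{thm:TR}
Let $\kappa\geq2$ and $0<\eps\leq10^{-3}\min\{\sqrt{L\Delta},\kappa\sigma\}$. Consider a trust-region descent ascent method.
\begin{enumerate}[label=(\alph*)]
\item If $\Err\leq\eps$ on every instance in $\Sbox$, then on one of these instances
\begin{align}\label{eq:TRbound}
\E[N]\geq10^{-6}\,\frac{\kappa L\Delta}{\eps^2}\Big(\frac{\kappa\sigma}{320\,\eps}\Big)^{q}.
\end{align}
\item Suppose that every dual move has the form $y\leftarrow y+\tau G$. Here $\tau\in[0,1/\mu]$ may depend on everything observed, and $G$ is an average of dual gradients returned at the current pair in the current iteration. Then (a) also holds with $\Sfree$ in place of $\Sbox$.
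\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:TR}. On the instance that gives~\eqref{eq:TRbound}, the function $f$ is quadratic, the primal gradient is exact and the dual noise is additive. Clipping only rescales $\tau$, so part (b) applies to \alg{N$^2$SGDA} in its unconstrained setting.

\subsection{SGDA with modified gradients}
A normalized step stays long near a stationary point, and the proof of Theorem~\ref{thm:TR} uses this. One may hope to do better with a step that shrinks with the gradient, as a clipped step does. The next result rules this out for memoryless simultaneous updates.

Call $\chi:\R\to\R$ \emph{admissible} if it is odd and if, on $(0,\infty)$, it is positive and nondecreasing and $\chi(s)/s$ is nonincreasing.

\begin{definition}\label{def:mod}
A \emph{modified \alg{SGDA}} has a predetermined batch size $B$ and predetermined measurable maps $\mathsf{A}_x,\mathsf{A}_y:\R^B\to\R$. On scalar instances with $r=0$, it makes $B$ calls at $(x_t,y_t)$ and sets
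\[
x_{t+1}=x_t-\mathsf{A}_x(G^x_{t,1},\dots,G^x_{t,B}),\qquad
y_{t+1}=\Pi_{\mathrm{dom}\,h}\big(y_t+\mathsf{A}_y(G^y_{t,1},\dots,G^y_{t,B})\big).
\]
The functions $\chi_x(s)=\mathsf{A}_x(s,\dots,s)$ and $\chi_y(s)=\mathsf{A}_y(s,\dots,s)$ must be admissible.
\end{definition}

The maps include the step-sizes, and the two players may use different ones. Examples are the mean, the median, a trimmed mean and a median of means. Each may be combined with clipping, normalization or $s\mapsto s/(\tau+|s|)$, before or after aggregation.

\begin{theorem}\label{thm:mod}
There is a numerical constant $c_0>0$ with the following property. Let $\kappa\geq2$ and $0<\eps\leq c_0\min\{\sqrt{L\Delta},\kappa\sigma\}$. If a modified \alg{SGDA} has $\Err\leq\eps$ on every instance in $\Sbox$, then
\begin{align}
BT\geq c_0\,\frac{\kappa L\Delta}{\eps^2}\Big(\frac{c_0\kappa\sigma}{\eps}\Big)^{q}.
\end{align}
\end{theorem}

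The proof is in Appendix~\ref{app:mod}. One of its cases uses noise that depends discontinuously on the query point, which Assumption~\ref{as:main} permits.

\subsection{Proof sketches of Theorems~\ref{thm:TR} and~\ref{thm:mod}}
\paragraph{Two instances}
A ramp with slope of order $\eps$ forces the primal variable to travel a distance of order $\Delta/\eps$. The second instance is the valley $f=\frac L2xy-\frac\mu2y^2$. Its approximately stationary points form a window of width about $\eps/(\kappa L)$. The method must therefore be tuned to travel about $\kappa L\Delta/\eps^2$ window widths.

In the valley, most calls add a bias of order $\eps/\kappa$ to the dual gradient. This moves the apparent saddle point out of the window. Unbiasedness is restored by a spike, which occurs about once in $(\kappa\sigma/\eps)^q$ calls. It remains to show that the method needs many spikes to stay in the window.

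\paragraph{Proof sketch of Theorem~\ref{thm:TR}}
Near the window and between spikes, every dual gradient is positive. By (R2), the dual variable can then reverse only once, and so the primal variable can reverse only three times. Since it cannot slow down, it leaves the window after traveling a few window widths. The method thus needs about one spike per window width traveled, which gives $N_\star$. The argument uses only the signs of the dual moves, which is why their lengths can be arbitrary.

\paragraph{Proof sketch of Theorem~\ref{thm:mod}}
Very long steps fail even without noise, and a fast dual player is handled as above. The new case is a slow dual player. The iterates then circle the saddle point, with a dual amplitude reduced by a small factor $Y$. We use a bias that is smaller by the same factor and changes sign with $y$. It cancels the strong concavity near the saddle point and enlarges the orbit at every half turn. The number of spikes that the method needs drops by at most a factor of order $Y^2$, while their probability drops by a factor $Y^q$. Since $q\geq2$, the method gains nothing.

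\section{A single-loop method that attains the lower bounds}\label{sec:upper}

\begin{algorithm}[t]
\caption{Trust-region descent with proximal ascent}\label{alg:main}
\DontPrintSemicolon
\KwIn{$(x_1,y_1)$, step-sizes $\eta_x,\eta_y>0$, momentum weight $\beta\in[0,1)$, batch size $B$}
\For{$t=1,\dots,T$}{
Average $B$ calls at $(x_t,y_t)$ to get $(g^x_t,g^y_t)$.\;
Set $m_t=g^x_1$ if $t=1$, and $m_t=\beta m_{t-1}+(1-\beta)g^x_t$ otherwise.\;
Let $x_{t+1}$ be any solution of~\eqref{eq:TR}.\;
Set $y_{t+1}=\prox_{\eta_yh}(y_t+\eta_yg^y_t)$.\;
}
\end{algorithm}

Algorithm~\ref{alg:main} combines the primal step of \alg{Stoc-TRGDAM} with the dual step of \alg{Stoc-TRGDAmax}. Such a combination is considered in~\cite[Section 4.2]{ZXJ} and set aside, because running the full inner loop at every iteration is too costly. We show that one dual step per iteration is enough.

\begin{theorem}\label{thm:upper}
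Let Assumption~\ref{as:main} hold with $\kappa\geq2$, $\sigma>0$ and $\partial_1<\infty$. Given $\eps>0$, let $n=\lceil(72\sigma/\eps)^q\rceil$ and choose any $B\in\{1,\dots,n\}$. Set
\[
\beta=1-\frac Bn,\qquad \alpha=\frac{B}{n\kappa^{q}},\qquad \eta_y=\frac\alpha\mu,\qquad \eta_x=\frac{\alpha\eps}{27\kappa L}.
\]
Then Algorithm~\ref{alg:main} has $\Err\leq\eps$ whenever
\begin{align}\label{eq:upperT}
BT\geq n\kappa^q\Big(\frac{81\kappa L\Delta}{\eps^2}+\frac{18L\delta_1+12\sigma}{\eps}\Big)+\frac{3B\partial_1}{\eps}.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Its main point is that the maximizer $y^\star(x_t)$ moves by at most $\kappa\eta_x$ per iteration, however large the noise is. The dual error then contracts in $p$-th moment without an inner loop.

\begin{corollary}\label{cor:tight}
Let $\kappa\geq2$ and $0<\eps\leq c\min\{\sqrt{L\Delta},\sigma,\kappa L\Delta/\sigma\}$, where $c>0$ is a small numerical constant. Consider all instances with $L\delta_1+\partial_1\leq2\sqrt{\kappa L\Delta}$. In each of the families of Definitions~\ref{def:TR} and~\ref{def:mod}, the least worst-case cost of guaranteeing $\Err\leq\eps$ is $\Theta(N_\star)$.
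\end{corollary}
\begin{proof}
Instances in $\Sbox$ have $\delta_1=0$. They also have $\partial_1^2\leq4\kappa L\Delta$, because $\Phi$ is $2\kappa L$-smooth. So both lower bounds apply. Under the stated conditions, the right side of~\eqref{eq:upperT} and the rounding cost $B\leq n$ are $\mathcal{O}(N_\star)$. Algorithm~\ref{alg:main} is in the first family by Remark~\ref{rem:members}. For $B=n$ it has $\beta=0$. If it stays put when $m_t=0$ and $r=0$, it is then in the second family, with $\chi_x(s)=\eta_x\,\mathrm{sign}(s)$ and $\chi_y(s)=\eta_ys$.
\end{proof}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|c|c|}
\hline
\textbf{Method} & \textbf{Upper bound} & \textbf{Lower bound (here)} & \textbf{Regularized} & \textbf{Single loop} & $B=1$\\\hline\hline
\alg{N$^2$SGDA}~\cite{LiuLuo} & $\widetilde{\mathcal{O}}(N_\star)$ & $\Omega(N_\star)$ & no & no & no\\\hline
\alg{Stoc-TRGDAM}~\cite{ZXJ} & $\mathcal{O}(\kappa N_\star)$ & $\Omega(N_\star)$ & yes & yes & yes\\\hline
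\alg{Stoc-TRGDAmax}~\cite{ZXJ} & $\widetilde{\mathcal{O}}(N_\star)$ & $\Omega(N_\star)$ & yes & no & no\\\hline
Algorithm~\ref{alg:main} & $\mathcal{O}(N_\star)$ & $\Omega(N_\star)$ & yes & yes & yes\\\hline
\end{tabular}
\caption{\small Leading terms for small $\eps$, with $N_\star$ as in~\eqref{eq:Nstar}. The lower bounds hold for every predetermined tuning with nonincreasing primal radii. In the first row, the dual step-size must be at most $1/\mu$.}\label{tab:main}
\end{table}

\paragraph{Comparison with related work}
Table~\ref{tab:main} collects the consequences. For the two methods of~\cite{ZXJ}, the exponent of $\kappa$ in the lower bound rises from $1/3$ to $\frac{2p-1}{p-1}$. At $p=2$, it rises from the value $1$ given by~\cite{ZWY,Zhou} to $3$. Those earlier bounds apply to more algorithms and to more general outputs, so the results complement each other.

\section{Conclusion and Future work}
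Under the averaged criterion, $N_\star$ is the exact complexity of trust-region descent ascent and of modified \alg{SGDA}, as defined above. A single-loop method with one sample per step attains it. A better dependence on $\kappa$ requires leaving these families or changing the criterion. Our bounds do not cover anchoring, extrapolation, variance reduction, random or nonmonotone primal radii, data-dependent outputs, or Moreau-envelope stationarity.

Two questions remain. We place the complexity of \alg{Stoc-TRGDAM} itself between $N_\star$ and $\kappa N_\star$, but do not determine it. We also do not know whether Theorem~\ref{thm:mod} extends to momentum, step-size schedules or alternating updates such as those of~\cite{HaClip}.

\begin{thebibliography}{99}\small
\bibitem{Bailey} J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. \emph{EC}, 2018.
\bibitem{Chen} Z. Chen, Y. Zhou, T. Xu and Y. Liang. Proximal gradient descent-ascent: Variable convergence under K{\L} geometry. arXiv:2102.04653, 2021.
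\bibitem{Cutkosky} A. Cutkosky and H. Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
\bibitem{Drori} Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}, 2020.
\bibitem{GaoLiu} Y. Gao and Y. Liu. An efficient stochastic first-order algorithm for nonconvex--strongly concave minimax optimization beyond Lipschitz smoothness. arXiv:2603.04940, 2026.
\bibitem{Gong} X. Gong, J. Hao and M. Liu. A nearly optimal single loop algorithm for stochastic bilevel optimization under unbounded smoothness. \emph{ICML}, 2024.
\bibitem{HaClip} J. Ha. High probability convergence guarantees of stochastic gradient descent ascent in structured nonconvex min-max games. \emph{PMLR} 336, 2026.
\bibitem{HaLower} J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-P{\L} min-max games. arXiv:2610.07814, 2026.
\bibitem{Karimireddy} S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.
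\bibitem{Kovalev} D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.
\bibitem{LiFarnia} H. Li, F. Farnia, S. Das and A. Jadbabaie. On convergence of gradient descent ascent: A tight local analysis. \emph{ICML}, 2022.
\bibitem{LiTian} H. Li, Y. Tian, J. Zhang and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. \emph{NeurIPS}, 2021.
\bibitem{LiuLuo} Zhuanghua Liu and L. Luo. Stochastic bilevel optimization with heavy-tailed noise. arXiv:2509.14952, 2025.
\bibitem{LiuZhou} Zijian Liu and Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. \emph{ICLR}, 2025.
\bibitem{Mahdavinia} P. Mahdavinia, Y. Deng, H. Li and M. Mahdavi. Tight analysis of extra-gradient and optimistic gradient methods for nonconvex minimax problems. \emph{NeurIPS}, 2022.
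\bibitem{Rodomanov} A. Rodomanov and Y. Nesterov. Smoothness parameter of power of Euclidean norm. \emph{J. Optim. Theory Appl.} 185:303--326, 2020.
\bibitem{Wibisono} A. Wibisono, M. Tao and G. Piliouras. Alternating mirror descent for constrained min-max games. \emph{NeurIPS}, 2022.
\bibitem{ZhangAttention} J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar and S. Sra. Why are adaptive methods good for attention models? \emph{NeurIPS}, 2020.
\bibitem{ZWY} S. Zhang, Q. Wu and J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.
\bibitem{ZhangGao} Xinwen Zhang and H. Gao. Federated stochastic minimax optimization under heavy-tailed noises. arXiv:2511.04456, 2025.
\bibitem{SAPD} Xuan Zhang, N. S. Aybat and M. G\"urb\"uzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. \emph{NeurIPS}, 2022.
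\bibitem{Zhou} Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877, 2026.
\bibitem{ZXJ} T. Zhu, Y. Xu and X. Ji. The role of gradient modification in heavy-tailed nonconvex stochastic min-max optimization. arXiv:2609.06064, 2026.
\end{thebibliography}

\appendix
\section{Missing proofs in Section~\ref{sec:lower}}
\subsection{The hard instances}
Each proof chooses a gradient scale $\gamma>0$, a fixed multiple of $\eps$, with
\begin{align}\label{eq:gamma}
\gamma^2\leq L\Delta/4,\qquad 16\gamma<\kappa\sigma.
\end{align}
Define
\[
D=\frac{2\gamma}{L},\qquad w=\frac{4\gamma}{\kappa L},\qquad \lambda=\frac{2\gamma}{\kappa},\qquad M=\frac{\Delta}{\gamma w}=\frac{\kappa L\Delta}{4\gamma^2}.
\]
All instances start at $(x_1,y_1)=(w,D)$ and have $r=0$. The function $h$ is the indicator of $[-D,D]$, except that $h=0$ for Theorem~\ref{thm:TR}(b). Within each proof, the predetermined quantities are therefore the same on all instances. The next two lemmas hold for both choices of $h$.

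\begin{lemma}[The ramp]\label{lem:ramp}
Let $J$ be a compact interval of length $|J|\leq\Delta/(2\gamma)$. There is an instance with $\delta_1=0$ and an exact oracle such that $G^x=\Phi'(x)<0$ everywhere and $\Phi'=-\gamma$ on $J$.
\end{lemma}
\begin{proof}
Take $f(x,y)=A(x)-\frac\mu2(y-D)^2$, where $A'(x)=-\gamma\exp(-L\,\dist(x,J)/\gamma)$. The function $A'$ is $L$-Lipschitz, so $f$ is $L$-smooth. We have $y^\star\equiv D$ and $\Phi=A$. The gap is at most $\int_\R|A'|=\gamma|J|+2\gamma^2/L\leq\Delta$.
\end{proof}

For the second instance we use the coordinates $u=x/w$ and $v=y/D$. The start is $u_1=v_1=1$.

\begin{lemma}[The valley]\label{lem:valley}
Let $b:\R^2\to[-\theta,\theta]$ be measurable, where $0<\theta\leq4$, and put
\begin{align}\label{eq:pi}
\pi=\Big(\frac{4\gamma\theta}{\kappa\sigma}\Big)^q<1.
\end{align}
Let $\xi=1$ with probability $1-\pi$, and $\xi=-(1-\pi)/\pi$ otherwise. Call the second outcome a \emph{spike}. Then
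\[
f(x,y)=\tfrac L2xy-\tfrac\mu2y^2,\qquad G^x=\gamma v,\qquad G^y=\lambda\big(u-v+b(u,v)\xi\big)
\]
define an instance with $\delta_1=0$ and $|\Phi'(x)|\geq\gamma\min\{1,|u|\}$. For any method, the number $S$ of spikes satisfies $\E[S]=\pi\E[N]$.
\end{lemma}
\begin{proof}
The Hessian of $f$ has norm at most $L/2+\mu\leq L$, and $\nabla f=(\gamma v,\lambda(u-v))$. Thus the maximizer has $v=\Pi_{[-1,1]}(u)$ with the constraint and $v=u$ without it. In both cases $\Phi'(x)$ is $\gamma$ times this value. The gap is $\gamma w/2=2\gamma^2/(\kappa L)\leq\Delta$.

We have $\E\xi=0$ and $\E|\xi|^p\leq1+\pi^{1-p}\leq2\pi^{1-p}$. Since $\pi^{p-1}=(2\lambda\theta/\sigma)^p$, the $p$-th moment of the noise is at most $2^{1-p}\sigma^p$. Finally, whether the $i$-th call is made is decided before its sample is drawn. Hence $\E[S]=\sum_i\pi\,\mathbb{P}(N\geq i)=\pi\E[N]$.
\end{proof}

The next lemma is a pathwise count for a run on the valley. Fix $T_0\leq T$ and $R>1$. An index $t\leq T_0$ is \emph{good} if $|u_t|<1$, and \emph{bad} otherwise. It is \emph{free} if iteration $t$ has no spike and $u_t>-R$. A \emph{block} is a maximal set of consecutive free indices.

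Consider a block with last index $e$ and last good index $t$. We say that it \emph{exits} if $e<T_0$ and $u_{e+1}\leq-R$. Its \emph{exit length} is then $e+1-t$.

\begin{lemma}\label{lem:count}
Suppose that every block has at most $W$ good indices, where $W\geq1$. Suppose also that in every exiting block the number of good indices is at most $k$ times the exit length. Then the number $n_{\rm bad}$ of bad indices satisfies
\[
T_0\leq(k+1)\,n_{\rm bad}+(2S+1)W.
\]
\end{lemma}
\begin{proof}
A good index that is not free has a spike, so there are at most $S$ of them. A block that contains a good index and does not exit either ends at $T_0$ or is followed by an iteration with a spike. There are at most $S+1$ such blocks. For an exiting block, the indices $t+1,\dots,e+1$ are bad, and these ranges are disjoint for different blocks. So there are at most $S+(S+1)W+k\,n_{\rm bad}$ good indices.
\end{proof}

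\subsection{Proof of Theorem~\ref{thm:TR}}\label{app:TR}
Take $\gamma=20\eps$, which satisfies~\eqref{eq:gamma}. Use the valley with $b\equiv\theta=4$, and take $R=3$. We begin with the key lemma.

\begin{lemma}\label{lem:turns}
In both parts of Theorem~\ref{thm:TR}, the sign of $u_{t+1}-u_t$ changes at most three times as $t$ runs through a block.
\end{lemma}
\begin{proof}
We claim that, during the iterations of a block, $v$ cannot be negative, later positive, and later negative again. Every call in these iterations returns $G^y=\lambda(u-v+4)$ with $u>-3$.

In part (a) we have $v\leq1$, so $G^y>0$. By (R2), an upward dual move in the block cannot be followed by a downward move in the block. In part (b), each dual move replaces $v$ by $(1-\tau\mu)v+\tau\mu(u+4)$, so a positive $v$ stays positive. The claim follows in both cases.

All primal moves are nonzero, and $G^x=\gamma v$. By (R2), a primal reversal to $+1$ in iteration $t$ needs a call with $v<0$ in that iteration. A reversal to $-1$ needs a call with $v>0$. Any four successive reversals include three with directions $+1,-1,+1$ in this order, which contradicts the claim.
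\end{proof}

\subsubsection{Proof of the complexity bound}
Let $T_0=\lceil T/2\rceil$, $\rho_t=\eta_t/w$ and $\rho=\rho_{T_0}$.

\emph{Step 1: $T\rho>M$.} On any ramp, no call favors the primal direction $-1$. Hence $x_t=x_1+\sum_{s<t}\eta_s$, whatever $J$ is. Suppose that $T\rho\leq M$, and let $J=[x_{T_0},x_T]$. Then $|J|\leq(T-T_0)w\rho\leq wM/2=\Delta/(2\gamma)$, so Lemma~\ref{lem:ramp} applies. At least half of the iterates lie in $J$. Thus $\Err\geq\gamma/2>\eps$, a contradiction.

\emph{Step 2: $\rho<2$.} From now on we work on the valley. If $\rho\geq2$, no two consecutive indices up to $T_0$ are both good. Index $1$ is bad, so $n_{\rm bad}\geq T_0/2\geq T/4$. Thus $\Err\geq\gamma/4>\eps$, a contradiction.

\emph{Step 3: counting spikes.} Consider a block with last good index $t$. By Lemma~\ref{lem:turns}, it splits into at most four pieces on which $u$ is monotone. Up to index $t$, consecutive iterates differ by at least $\rho_t$. So the number of good indices in the block is at most
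\[
4\lceil2/\rho_t\rceil\leq4\lceil2/\rho\rceil\leq16/\rho.
\]
If the block exits, $u$ goes from $u_t>-1$ to a value at most $-3$, in steps of length at most $\rho_t$. The exit length is then at least $\lceil2/\rho_t\rceil$. Lemma~\ref{lem:count} with $k=4$ and $W=16/\rho$ gives
\[
T/2\leq5n_{\rm bad}+16(2S+1)/\rho.
\]
Since $\Err\leq\eps$, we have $\E[n_{\rm bad}]\leq T\eps/\gamma=T/20$. With Step 1, this yields
\[
2\E[S]+1\geq\frac{T\rho}{64}>\frac{M}{64}=\frac{\kappa L\Delta}{102400\,\eps^2}.
\]
The right side exceeds $2$, so $\E[S]\geq M/256\geq10^{-6}\kappa L\Delta/\eps^2$. Dividing by $\pi=(320\eps/(\kappa\sigma))^q$ proves~\eqref{eq:TRbound}.\qed

\subsection{Proof of Theorem~\ref{thm:mod}}\label{app:mod}
Take $\gamma=10^7\eps$ and $C=3\cdot10^6$. If $c_0$ is small enough, then~\eqref{eq:gamma} holds and $M\geq8C$. We assume throughout that $\Err\leq\eps$ on every instance in $\Sbox$.

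Every admissible function satisfies
\begin{align}\label{eq:adm}
\chi(s_0)\min\{1,s/s_0\}\leq\chi(s)\leq\chi(s_0)\max\{1,s/s_0\}\qquad(s,s_0>0).
\end{align}
In particular, it is continuous on $(0,\infty)$. The rescaled functions $\psi(s)=\chi_x(\gamma s)/w$ and $\varphi(s)=\chi_y(\lambda s)/D$ are admissible. Put
\[
\nu=\psi(1),\qquad a=\varphi(1).
\]
In an iteration on the valley without a spike, all $B$ answers coincide. The update is then
\begin{align}\label{eq:dyn}
u_{t+1}=u_t-\psi(v_t),\qquad v_{t+1}=\Pi_{[-1,1]}\big(v_t+\varphi(g_t)\big),\qquad g_t=u_t-v_t+b(u_t,v_t).
\end{align}

\begin{lemma}[Admissible speeds]\label{lem:speeds}
We have $T\nu>M/2$ and $\psi(\min\{1,a\})<4$.
\end{lemma}
\begin{proof}
If $T\nu\leq M/2$, use the ramp with $J=[x_1,x_1+Tw\nu]$. Every primal step equals $w\nu$ and every iterate lies in $J$. So $\Err=\gamma>\eps$.

Next suppose that $\psi(\min\{1,a\})\geq4$. Use the valley with $b\equiv0$, where~\eqref{eq:dyn} always holds. Suppose that $u_t\geq1$ and $|u_{t+1}|<1$. Then $v_t>0$ and $g_t\geq0$. If $v_t>1/2$, then $v_{t+1}>1/2$. Otherwise $g_t\geq1/2$, and $v_{t+1}\geq\min\{1,a/2\}$. In both cases~\eqref{eq:adm} gives $\psi(v_{t+1})\geq2$, so $u_{t+2}<-1$. The case $u_t\leq-1$ is symmetric. As $u_1=1$, at least half of the iterates have $|u_t|\geq1$. So $\Err\geq\gamma/2>\eps$.
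\end{proof}

\begin{lemma}[A fast dual player]\label{lem:fast}
If $a\geq10^{-6}\nu$, then $BT\geq\frac{M}{16C}\big(\frac{\kappa\sigma}{16\gamma}\big)^q$.
\end{lemma}
\begin{proof}
We first show that $\nu<2000$. If $a\geq1$, Lemma~\ref{lem:speeds} gives $\nu<4$. If $a<1$, it gives $4>\psi(a)\geq a\nu\geq10^{-6}\nu^2$.

Use the valley with $b\equiv\theta=4$, and take $R=2$ and $T_0=T$. At a free index $g_t>1$, so $v_{t+1}\geq\min\{1,v_t+a\}$. After the first $\lceil2/a\rceil$ indices of a block, we therefore have $v=1$, and $u$ decreases by $\nu$ per step. So a block has at most $\lceil2/a\rceil+\lceil2/\nu\rceil\leq C/\nu$ good indices. No step of $u$ is longer than $\nu$, so every exit length is at least $1/\nu$.

Lemma~\ref{lem:count} gives $T\leq(C+1)n_{\rm bad}+(2S+1)C/\nu$. Since $\E[n_{\rm bad}]\leq10^{-7}T$, we get $2\E[S]+1\geq T\nu/(2C)>M/(4C)$. As $M\geq8C$, it follows that $\E[S]\geq M/(16C)$. Now divide by $\pi$.
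\end{proof}

\paragraph{A slow dual player}
Assume from now on that $a<10^{-6}\nu$. The function $s\psi(s)$ is continuous on $(0,\infty)$, tends to $0$ as $s\downarrow0$, and is at least $10^{-6}\nu$ at $s=10^{-3}$. So there is $Y\in(0,10^{-3})$ with $Y\psi(Y)=a$. Let $\omega=\psi(Y)$. Then
\begin{align}\label{eq:Y}
a=\omega Y\geq Y^2\nu,\qquad \omega<4.
\end{align}
The first inequality follows from~\eqref{eq:adm}. For the second, $\omega\geq1$ implies $Y\leq\min\{1,a\}$, and Lemma~\ref{lem:speeds} applies.

Put $z=v/Y$, $\bpsi(s)=\psi(Ys)/\omega$ and $\bphi(s)=\varphi(s)/a$. By~\eqref{eq:adm},
\begin{align}\label{eq:bars}
\min\{1,s\}\leq\bpsi(s),\,\bphi(s)\leq\max\{1,s\}\qquad(s\geq0).
\end{align}
Define a sign $\varsigma=\varsigma(u,z)$ as follows. If $z\neq0$, let $\varsigma=\mathrm{sign}(z)$. If $z=0$, let $\varsigma=1$ for $u\geq0$ and $\varsigma=-1$ for $u<0$. Write $\hu=u+Y\varsigma$. We use only two properties of this sign:
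\begin{align}\label{eq:sign}
\varsigma z\geq0,\qquad\qquad z=0\ \Longrightarrow\ \varsigma\hu>0.
\end{align}
Run the method on the valley with
\[
b=Y\big(\Pi_{[-500,500]}(z)+\varsigma\big),\qquad \theta=501Y<1.
\]
Without a spike, the update~\eqref{eq:dyn} becomes
\begin{align}\label{eq:dynz}
u_{t+1}=u_t-\omega\bpsi(z_t),\qquad z_{t+1}=\Pi_{[-1/Y,1/Y]}\big(z_t+\omega\bphi(g_t)\big).
\end{align}
Here $g_t=\hu_t$ if $|z_t|\leq500$, and $|g_t-u_t|\leq1$ in all cases.

Cut $\{1,\dots,T\}$ after every iteration that contains a spike. This gives at most $S+1$ intervals, which we call \emph{stretches}. Consecutive states within a stretch obey~\eqref{eq:dynz}. Define
\[
P(s)=\int_0^s\bpsi,\qquad Q(s)=\int_0^s\bphi,\qquad H=Q(\hu)+P(z),\qquad \mathcal{E}=\{(u,z):H\leq88\}.
\]
The functions $P$ and $Q$ are even, convex and strictly increasing on $[0,\infty)$, with subgradients $\bpsi$ and $\bphi$. By~\eqref{eq:bars}, both are at least $|s|-1/2$, while $Q(2)\leq5/2$ and $P(13)\leq85$. Therefore
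\begin{align}\label{eq:E}
\{|u|<1,\ |z|<13\}\subset\mathcal{E}\subset\{|u|,|\hu|,|z|<89\}.
\end{align}

\begin{lemma}[Resonance]\label{lem:resonance}
In each stretch, the indices with $(u_t,z_t)\in\mathcal{E}$ form an initial segment of length at most $16740/a$. In the first stretch this segment is empty.
\end{lemma}
\begin{proof}
\emph{The state cannot enter $\mathcal{E}$.} Let $t$ and $t+1$ lie in one stretch, with $(u_{t+1},z_{t+1})\in\mathcal{E}$. If $z_t>500$, then $u_t>u_{t+1}>-89$, so $g_t>-90$. By~\eqref{eq:Y} and~\eqref{eq:bars}, this gives $z_{t+1}\geq500-4\cdot90>89$, a contradiction. Likewise $z_t\geq-500$. The projection is inactive because $|z_{t+1}|<1/Y$. Hence
\begin{align}\label{eq:inner}
z_{t+1}=z_t+\omega\bphi(\hu_t),\qquad \hu_{t+1}=\hu_t-\omega\bpsi(z_t)+Y(\varsigma_{t+1}-\varsigma_t).
\end{align}
Convexity and~\eqref{eq:sign} now give
\begin{align}\label{eq:energy}
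H_{t+1}-H_t\geq\bphi(\hu_t)(\hu_{t+1}-\hu_t)+\bpsi(z_t)(z_{t+1}-z_t)
=\frac Y\omega(z_{t+1}-z_t)(\varsigma_{t+1}-\varsigma_t)\geq0.
\end{align}
So $(u_t,z_t)\in\mathcal{E}$ as well, and the indices in question form an initial segment. In the first stretch it is empty, since $z_1=1/Y>89$.

Split the segment into \emph{arcs}, the maximal intervals on which $\varsigma$ is constant. We treat arcs with $\varsigma=1$. The other sign is symmetric.

\emph{There are at most $45/Y$ arcs.} Let an arc run from $i$ to $e$, and let another arc begin at $e+1$. Then $z_e\geq0\geq z_{e+1}$, and~\eqref{eq:inner} gives
\[
\hu_e\leq0,\qquad z_e\leq\omega\bphi(|\hu_e|),\qquad |\hu_{e+1}|=|\hu_e|+\omega\bpsi(z_e)+2Y.
\]
Using~\eqref{eq:energy}, the bound $P(z_e)\leq z_e\bpsi(z_e)$ and the convexity of $Q$, we obtain
\[
Q(|\hu_i|)\leq H_i\leq H_e\leq Q(|\hu_e|)+\bphi(|\hu_e|)\,\omega\bpsi(z_e)\leq Q\big(|\hu_e|+\omega\bpsi(z_e)\big).
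\]
Thus $|\hu_{e+1}|\geq|\hu_i|+2Y$. Since $|\hu|<89$ in $\mathcal{E}$, there are at most $1+89/(2Y)\leq45/Y$ arcs.

\emph{Each arc has at most $372/\omega$ indices.} Let $j=\lfloor89/\omega\rfloor+1$, so that $89<j\omega\leq93$. By~\eqref{eq:bars}, both $j\omega\bpsi(s)$ and $j\omega\bphi(s)$ exceed $s$ for $0<s<89$. Along the arc, $z\geq0$ and $\hu$ is nonincreasing. So the arc consists of a part with $\hu>0$ followed by a part with $\hu\leq0$.

On the first part, $z$ increases. If this part contained $t-j,\dots,t+j$, then~\eqref{eq:inner} would give both
\[
z_t\geq j\omega\bphi(\hu_t)>\hu_t\qquad\text{and}\qquad \hu_t\geq j\omega\bpsi(z_t)>z_t.
\]
On the second part, $z>0$ by~\eqref{eq:sign}, $z$ is nonincreasing, and $|\hu|$ increases. If this part contained $t-j,\dots,t+j$, we would get both
\[
|\hu_t|\geq j\omega\bpsi(z_t)>z_t\qquad\text{and}\qquad z_t\geq j\omega\bphi(|\hu_t|)>|\hu_t|.
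\]
Each part therefore has at most $2j$ indices, and $4j\leq372/\omega$.

The segment thus has at most $45\cdot372/(\omega Y)=16740/a$ indices.
\end{proof}

Call an index \emph{central} if $|u_t|<1/2$. A \emph{passage} is a maximal interval of indices, within one stretch, on which $|u_t|<1$. A passage is \emph{fast} if it contains an index with $|z_t|\geq13$.

\begin{lemma}[Fast passages]\label{lem:passage}
A fast passage $I$ has at most $5/\omega$ central indices. If $I$ is immediately preceded by an index $s_0$ of the same stretch, then it has at most four times as many central indices as $\{s_0\}\cup I$ has noncentral ones.
\end{lemma}
\begin{proof}
By symmetry, let $z_t\geq13$ for some $t\in I$. On $I$ we have $|g_s|\leq2$, so $z$ changes by at most $2\omega<8$ per step. Let $s\in I$, and suppose that $z\geq1$ at all indices from $t$ to $s$. On this range $u$ decreases by at least $\omega$ per step, so
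\[
|z_s-z_t|\leq2\omega|s-t|\leq2|u_s-u_t|<4.
\]
Hence $z_s>9$, and the neighbors of $s$ in $I$ also have $z\geq1$. By induction outward from $t$, we get $|z_s-z_t|<4$ on all of $I$.

The values of $z$ on $I$ thus differ by a factor less than $17/9<2$. By~\eqref{eq:adm}, there is $V\geq\omega$ with $\omega\bpsi(z_s)\in[V,2V]$ for all $s\in I$. So $I$ has at most $\lceil1/V\rceil\leq5/\omega$ central indices.

Now suppose that $s_0$ exists. If $u_{s_0}\leq-1$, then $z_{s_0}<0$ and $g_{s_0}\leq0$. This gives $z_{s_0+1}<0$, which is false. Hence $u_{s_0}\geq1$, $g_{s_0}\geq0$ and $z_{s_0}\leq z_{s_0+1}$. So the step from $s_0$ also has length at most $2V$. If $I$ has a central index, at least $\lceil1/(4V)\rceil$ indices of $\{s_0\}\cup I$ precede the first one. Finally, $\lceil1/V\rceil\leq4\lceil1/(4V)\rceil$.
\end{proof}

\subsubsection{Proof of the complexity bound}
Lemma~\ref{lem:fast} handles the case $a\geq10^{-6}\nu$. In the other case, let $n'$ be the number of noncentral indices. Every central index lies in a passage of one of three kinds.
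\begin{itemize}
\item Passages that are not fast lie in $\mathcal{E}$, by~\eqref{eq:E}. By Lemma~\ref{lem:resonance}, they contain at most $16740\,S/a$ indices in total.
\item At most $S$ fast passages begin a stretch, since $u_1=1$. They contain at most $5S/\omega\leq5S/a$ central indices.
\item For the other fast passages, the sets $\{s_0\}\cup I$ are disjoint. By Lemma~\ref{lem:passage}, they contain at most $4n'$ central indices.
\end{itemize}
Hence $T\leq5n'+17000\,S/a$. A noncentral index has $|\Phi'(x_t)|\geq\gamma/2$, so $\E[n']\leq2T\eps/\gamma\leq T/10$. With~\eqref{eq:Y} and Lemma~\ref{lem:speeds}, this gives
\[
\E[S]\geq\frac{Ta}{34000}\geq\frac{Y^2\,T\nu}{34000}\geq\frac{Y^2M}{68000}.
\]
Since $\theta=501Y<1$ and $q\geq2$, we have $\pi\leq501^2Y^2\big(4\gamma/(\kappa\sigma)\big)^q$. Therefore
\[
BT=\frac{\E[S]}{\pi}\geq\frac{M}{68000\cdot501^2}\Big(\frac{\kappa\sigma}{4\gamma}\Big)^q.
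\]
In both cases, substituting $M=\kappa L\Delta/(4\gamma^2)$ and $\gamma=10^7\eps$ proves the theorem for a small enough $c_0$.\qed

\section{Missing proofs in Section~\ref{sec:upper}}\label{app:upper}
\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\zeta^x_t=g^x_t-\nabla_xf(x_t,y_t)$, and define $\zeta^y_t$ in the same way. Conditionally on the past, both have mean zero. By Lemma~\ref{lem:moment}, their conditional $p$-th moments are at most $\bar\sigma^p$, where $\bar\sigma=2\sigma B^{-1/q}$. The parameters satisfy
\begin{align}\label{eq:params}
\alpha\leq1-\beta,\qquad \alpha\leq\frac1{2\kappa},\qquad
\kappa\bar\sigma\alpha^{1/q}=\bar\sigma(1-\beta)^{1/q}=2\sigma n^{-1/q}\leq\frac{\eps}{36}.
\end{align}
We first bound the dual error and then the momentum error.

\begin{lemma}\label{lem:track}
We have $\displaystyle\frac1T\sum_{t=1}^T\E[\delta_t]\leq\frac{2\delta_1}{\alpha T}+\frac{4\bar\sigma\alpha^{1/q}}{\mu}+\frac{\kappa\eta_x}{\alpha}$.
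\end{lemma}
\begin{proof}
Write $y_t^\star=y^\star(x_t)$ and
\[
d_t=y_t-y^\star_t+\eta_y\big(\nabla_yf(x_t,y_t)-\nabla_yf(x_t,y_t^\star)\big).
\]
Since $\eta_y\leq1/L$, the exact gradient step is a contraction, and $\|d_t\|\leq(1-\alpha)\delta_t$. The point $y^\star_t$ is fixed by the exact proximal gradient step, and the proximal map is nonexpansive. Hence $\|y_{t+1}-y_t^\star\|\leq\|d_t+\eta_y\zeta^y_t\|$, and Lemma~\ref{lem:moment} gives
\[
\E\|y_{t+1}-y^\star_t\|^p\leq(1-\alpha)^p\,\E[\delta_t^p]+2\eta_y^p\bar\sigma^p.
\]
By Lemma~\ref{lem:danskin}, $\delta_{t+1}\leq\|y_{t+1}-y_t^\star\|+\kappa\eta_x$. For $s,s'\geq0$, convexity gives $(s+s')^p\leq(1-\alpha)^{1-p}s^p+\alpha^{1-p}(s')^p$. As $(1-\alpha)^{1-p}\leq2$, we get
\[
\E[\delta_{t+1}^p]\leq(1-\alpha)\E[\delta_t^p]+4\eta_y^p\bar\sigma^p+\alpha(\kappa\eta_x/\alpha)^p.
\]
Unroll this recursion, take $p$-th roots and use Jensen's inequality. Since $(1-\alpha)^{1/p}\leq1-\alpha/2$, the result is
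\[
\E[\delta_t]\leq(1-\alpha/2)^{t-1}\delta_1+4\bar\sigma\alpha^{1/q}/\mu+\kappa\eta_x/\alpha.
\]
Averaging over $t$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $e_t=m_t-\nabla\Phi(x_t)$. Then $\displaystyle\frac1T\sum_{t=1}^T\E\|e_t\|\leq\frac{3L\delta_1+2\sigma}{\alpha T}+\frac\eps6+\frac{3\kappa L\eta_x}{\alpha}$.
\end{lemma}
\begin{proof}
Let $b_t=\nabla_xf(x_t,y_t)-\nabla\Phi(x_t)$, so that $\|b_t\|\leq L\delta_t$. Unrolling the momentum gives
\[
e_t=\beta^{t-1}(b_1+\zeta^x_1)+(1-\beta)\sum_{s=2}^t\beta^{t-s}(b_s+\zeta^x_s)+\sum_{s=2}^t\beta^{t-s+1}\big(\nabla\Phi(x_{s-1})-\nabla\Phi(x_s)\big).
\]
By Lemma~\ref{lem:moment}, the noise part of the middle term has expected norm at most $2\bar\sigma(1-\beta)^{1/q}$. By Lemma~\ref{lem:danskin}, the last sum has norm at most $2\kappa L\eta_x/(1-\beta)$. Therefore
\[
\frac1T\sum_{t=1}^T\E\|e_t\|\leq\frac{L\delta_1+\bar\sigma}{(1-\beta)T}+\frac LT\sum_{t=1}^T\E[\delta_t]+2\bar\sigma(1-\beta)^{1/q}+\frac{2\kappa L\eta_x}{1-\beta}.
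\]
Now apply Lemma~\ref{lem:track}, \eqref{eq:params} and $\bar\sigma\leq2\sigma$.
\end{proof}

\subsubsection{Proof of the complexity bound}
By Lemmas~\ref{lem:danskin} and~\ref{lem:trust}, there is $g\in\partial r(x_{t+1})$ such that
\[
\Psi(x_{t+1})\leq\Psi(x_t)-\eta_x\|m_t+g\|+\eta_x\|e_t\|+\kappa L\eta_x^2.
\]
We also have $\partial_{t+1}\leq\|m_t+g\|+\|e_t\|+2\kappa L\eta_x$. Together, these give
\[
\partial_{t+1}\leq\frac{\Psi(x_t)-\Psi(x_{t+1})}{\eta_x}+2\|e_t\|+3\kappa L\eta_x.
\]
Sum over $t<T$ and apply Lemma~\ref{lem:mom}:
\[
\Err\leq\frac1T\Big(\partial_1+\frac{\Delta}{\eta_x}+\frac{6L\delta_1+4\sigma}{\alpha}\Big)+\frac\eps3+\frac{9\kappa L\eta_x}{\alpha}.
\]
The last term equals $\eps/3$. Since $B/\alpha=n\kappa^q$, condition~\eqref{eq:upperT} says that the first term is at most $\eps/3$.\qed

\section{Supplementary Lemmas}
The following known results are used in Section~\ref{sec:upper} and Appendix~\ref{app:upper}.

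\begin{lemma}[{\cite[Proposition 1]{Chen}}]\label{lem:danskin}
Under Assumption~\ref{as:main}(a), the map $y^\star$ is $\kappa$-Lipschitz. The function $\Phi$ is differentiable, and $\nabla\Phi(x)=\nabla_xf(x,y^\star(x))$ is $2\kappa L$-Lipschitz.
\end{lemma}

\begin{lemma}[{\cite[Lemma 3]{Kovalev}; see also \cite[Appendix B]{ZXJ}}]\label{lem:trust}
Let $r$ be proper, closed and convex, let $x_t\in\mathrm{dom}\,r$, and let $x_{t+1}$ solve~\eqref{eq:TR}. Then some $g\in\partial r(x_{t+1})$ satisfies
\[
r(x_{t+1})+\langle m_t,x_{t+1}-x_t\rangle\leq r(x_t)-\eta_x\|m_t+g\|.
\]
\end{lemma}

\begin{lemma}\label{lem:moment}
Let $p\in(1,2]$, and let $U$ and $Z$ be random vectors with finite $p$-th moments and $\E[Z\mid U]=0$. Then $\E\|U+Z\|^p\leq\E\|U\|^p+2\E\|Z\|^p$. Consequently, $\E\|\sum_iZ_i\|^p\leq2\sum_i\E\|Z_i\|^p$ for martingale differences $Z_i$.
\end{lemma}
\begin{proof}
Take expectations in the inequality
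\[
\|U+Z\|^p\leq\|U\|^p+p\|U\|^{p-2}\langle U,Z\rangle+2^{2-p}\|Z\|^p,
\]
where the middle term is read as zero when $U=0$. This inequality follows from~\cite[Theorem 6.3]{Rodomanov} and is stated in~\cite[Appendix C]{ZXJ}. The second claim follows by induction.
\end{proof}

\end{document}
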